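# Eventually Stationary Equilibria of Risk Sensitive Stochastic Games Need Not Become Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibria of discounted risk sensitive games for continuous time Markov chains depend on time through the discounted risk parameters, which tend to zero. They are therefore called eventually stationary. We show that on a denumerable state space they need not approach any stationary strategy. We construct a two player game with interval action sets, bounded rates and additive structure whose risk neutral version has exactly one stationary Nash equilibrium. For all small nonnegative risk parameters, not both zero, the game has exactly one Nash equilibrium in Markov strategies, and this equilibrium oscillates forever. Its cost vector stays a fixed distance away from that of the stationary equilibrium and has no limit as the risk parameters vanish. These properties persist under all uniformly $C^3$-small perturbations of the costs and rates that create no new transitions. We also give two sufficient conditions for convergence.

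## 1. Introduction

This paper concerns the long run behaviour of Nash equilibria in discounted risk sensitive games for continuous time Markov chains. A player with risk parameter $\theta$ and discount rate $\alpha$ evaluates the costs incurred after time $t$ with the parameter $\theta e^{-\alpha t}$. Ghosh, Kumar and Pal [7] accordingly seek equilibria in strategies of the form $\hat v(\theta e^{-\alpha t},i)$, and establish existence under an additive structure on the rates and costs. They call these strategies *eventually stationary*, on the grounds that their first argument tends to zero. The same class is used for diffusions in [8]. We ask whether the name is deserved. Is there always an equilibrium that settles down to a stationary equilibrium of the risk neutral game?

For a single controller in discrete time with finitely many states and actions, the answer is yes. Some optimal policy is exactly stationary after finitely many steps. This result is due to Jaquette [12]. Bäuerle, Pitera and Stettner [2] recently gave a complete proof and studied the limit of vanishing risk aversion. The literature on risk sensitive games has concentrated on existence (see, e.g., Basu and Ghosh [1], Bäuerle and Rieder [3], Ghosh et al. [6]), and we know of no earlier treatment of our question.

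We answer it in the negative for a denumerable state space. In our game the risk neutral stationary equilibrium is unique, and so is the Markov equilibrium for each small nonzero level of risk aversion. At one state these two equilibria prescribe opposite extreme actions at all times. At two other states the risk sensitive equilibrium never stops oscillating, and its cost has no risk neutral limit. Thus no choice among equilibria can repair the failure. Nor is the failure caused by ties, since it occurs on an open set of games with the same possible transitions.

The construction borrows several ideas. Simulating circuits by equilibrium conditions is familiar from complexity theory (Daskalakis et al. [4], [5]). Our circuit is a network of Hopfield type [11] and contains a negative feedback ring of the kind studied by Glass and Pasternack [9]. That remote states can overturn an equilibrium is known for static games with incomplete information (Rubinstein [16], Kajii and Morris [13]). Renault and Ziliotto [15] give nonconvergence examples for a different limit, that of vanishing discount in risk neutral games. The main new ingredient here is a chain of states that amplifies the effect of $\theta e^{-\alpha t}$ without amplifying time independent changes in the data.

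The paper is arranged as follows. Section 2 describes the model. Section 3 characterizes equilibria by coupled HJB equations and gives two sufficient conditions for convergence. Section 4 constructs the game. Section 5 analyzes it and ends with the main result, Theorem 5.1. Section 6 contains concluding remarks.

## 2. Problem Description and Preliminaries

We use the model of [7]. The state space $S$ is countable. Player $k\in\{1,2\}$ has a compact metric action space $U_k$, and $V_k=\mathcal P(U_k)$. The rates $\bar\pi_{ij}(u)$ and running costs $\bar r_k(i,u)$ depend on $u=(u_1,u_2)$. We write $\pi_{ij}(v)$ and $r_k(i,v)$ for their integrals against $v_1\otimes v_2$, and set $\Pi_vf(i)=\sum_j\pi_{ij}(v)f(j)$. We always assume:

**(A1)** The rates are continuous, conservative and nonnegative off the diagonal, and $M:=\sup_{i,u}[-\bar\pi_{ii}(u)]<\infty$. The costs are bounded and continuous.

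By Dini's theorem each row of rates is summable uniformly in $u$. We allow negative costs, since adding a constant does not change the equilibria. The additive structure is:

**(A2)** Each $\bar\pi_{ij}$ and each $\bar r_k(i,\cdot)$ is the sum of a function of $u_1$ and a function of $u_2$.

A Markov strategy of player $k$ is a measurable map $v_k:[0,\infty)\times S\to V_k$. It is stationary if it does not depend on $t$. Strategies that agree for almost every $t$ are identified. A pair $v$ determines a Markov chain $Y$; see [10]. After a change of time scale the discount rate is $1$, and the cost of player $k$ is
$$
\mathcal J^v_k(\theta_k,i)=\frac1{\theta_k}\ln E^v_i\exp\Big(\theta_k\int_0^\infty e^{-t}r_k\big(Y(t),v(t,Y(t))\big)\,dt\Big).
$$
For $\theta_k=0$ it is the expected discounted cost. The game with $\theta=(\theta_1,\theta_2)=0$ is called risk neutral.

**Definition 2.1.** A pair of Markov strategies is a *Nash equilibrium* for $\theta\in[0,\infty)^2$ if neither player can lower his cost, from any initial state, by using another Markov strategy.

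When $\theta_k>0$, every Markov strategy can be written as $\hat v_k(\theta_ke^{-t},i)$. Hence this form alone says nothing about convergence. We use the following weak notion.

**Definition 2.2.** A pair $v$ is *asymptotically stationary* if there is a stationary pair $v^0$ such that, for all $k$, $i$, $\ell>0$ and $f\in C(U_k)$,
$$
\lim_{T\to\infty}\frac1\ell\int_T^{T+\ell}\!\!\int f\,dv_k(t,i)\,dt=\int f\,dv_k^0(i).
$$

**Definition 2.3.** Let $\Gamma$ be a game with $U_1=U_2=[-1,1]$. An *$\eta$-perturbation* of $\Gamma$ is a game with the same states and actions that satisfies (A1) and the following two conditions.

1. Every off-diagonal rate that vanishes identically in $\Gamma$ still does so.
2. Every other off-diagonal rate, and every cost $\bar r_k(i,\cdot)$, differs from that of $\Gamma$ by at most $\eta$ in $C^3([-1,1]^2)$.

A perturbation may vary from state to state and need not satisfy (A2). Throughout, $|\cdot|$ is the maximum norm.

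## 3. Analysis of the Coupled HJB Equations

For $\vartheta\in\mathbb R^2$ and a pair $x=(x_1,x_2)$ of bounded functions on $S$, set
$$
L_k(\vartheta,i,v,x)=\Pi_vx_k(i)-x_k(i)+\big(1+\vartheta_kx_k(i)\big)r_k(i,v).
$$
The *local game* at $i$ is the static game with costs $L_1,L_2$. Let $\Lambda(a,c)=(e^{ac}-1)/a$, with $\Lambda(0,c)=c$. For a Markov pair $v$ define
$$
x^v_k(t,i)=E^v\Big[\Lambda\Big(\theta_ke^{-t},\int_t^\infty e^{t-t'}r_k\,dt'\Big)\,\Big|\,Y(t)=i\Big].
$$
Then $x^v_k(0,i)=\Lambda(\theta_k,\mathcal J^v_k(\theta_k,i))$, which is a strictly increasing function of the cost.

**Lemma 3.1.** *Assume (A1). A pair $v$ is a Nash equilibrium for $\theta$ if and only if there is a bounded function $x$, uniformly Lipschitz in $t$, such that for all $k,i$ and almost all $t$,*
$$
-\partial_tx_k(t,i)=L_k\big(\theta e^{-t},i,v(t,i),x(t)\big),\tag{3.1}
$$
*and $v(t,i)$ is an equilibrium of the local game at $(\theta e^{-t},i,x(t))$. In that case $x=x^v$.*

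*Proof.* The function $x^v$ satisfies (3.1), which is its backward Kolmogorov equation. Let $x$ be bounded and uniformly Lipschitz, let $w$ be a Markov pair, and put $Z(t)=\int_0^te^{-t'}r_k\,dt'$. Dynkin's formula for $\Lambda(\theta_k,Z(t))+e^{\theta_kZ(t)-t}x_k(t,Y(t))$ gives
$$
x_k^w(0,i)-x_k(0,i)=E^w_i\int_0^\infty e^{\theta_kZ(t)-t}\big[\partial_tx_k+L_k(\theta e^{-t},\cdot,w,x)\big](t,Y(t))\,dt.\tag{3.2}
$$
Under the stated conditions the bracket vanishes for $w=v$ and is nonnegative when only player $k$ deviates. So $v$ is an equilibrium. The same identity started at time $t$ gives $x=x^v$.

Conversely, let $v$ be an equilibrium. Take $x=x^v$, and let player $k$ deviate to a measurable minimizer of $L_k$. The bracket is then nonpositive, while the left side of (3.2) is nonnegative. The chain remains at $i$ up to time $t$ with probability at least $e^{-Mt}$. Hence the bracket vanishes at $(t,i)$ for almost every $t$. $\square$

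In particular, if $v$ is an equilibrium for $\theta$, then $v(T+\cdot,\cdot)$ is an equilibrium for $\theta e^{-T}$. The limits $t\to\infty$ and $\theta\to0$ are therefore closely linked. Standard arguments give two positive results, which show what a counterexample must avoid.

**Theorem 3.1.** *Assume (A1) and (A2). Suppose that the risk neutral game has exactly one Nash equilibrium $v^0$ among all Markov pairs. Then $v^0$ is stationary, and every equilibrium for every $\theta$ is asymptotically stationary with limit $v^0$.*

*Proof.* By uniqueness $v^0$ is invariant under time shifts, so it is stationary. Let $v$ be an equilibrium for $\theta$, and let $T_n\to\infty$. Along a subsequence, for every $i$, the functions $x^v(T_n+\cdot,i)$ converge locally uniformly and the strategies $v_k(T_n+\cdot,i)$ converge weak* as relaxed controls. The costs of the local games converge uniformly in $u$.

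By (A2), $L_k$ is the sum of a term linear in $v_1$ and a term linear in $v_2$. Thus (3.1) and the local equilibrium inequalities, integrated over time intervals, pass to the limit. By Lemma 3.1 the limit is a risk neutral equilibrium, so it equals $v^0$. $\square$

Now let $S$ be finite, and let $v^0$ be a stationary risk neutral equilibrium with cost vector $x^0$. Call $v^0$ *smooth* if, near $(0,x^0)$, the local games have a continuous equilibrium selection $\hat v(\vartheta,x)$ such that $\hat v(0,x^0)=v^0$ and the resulting local costs $\Phi(\vartheta,x)$ are $C^2$.

**Theorem 3.2.** *Assume (A1). Let $S$ be finite, let $v^0$ be smooth and let $\omega\in[0,\infty)^2$. For all small $\varepsilon>0$ there is an equilibrium $v$ for $\varepsilon\omega$ with $v(t,i)\to v^0(i)$ as $t\to\infty$. These equilibria can be chosen so that their costs tend to $x^0$ as $\varepsilon\to0$.*

*Proof.* The system $\dot\varepsilon=\varepsilon$, $\dot x=\Phi(\varepsilon\omega,x)$ has the rest point $(0,x^0)$. The coordinate $\varepsilon$ is a left eigenvector of the linearization with eigenvalue $1$, so it does not vanish identically on the unstable subspace. There is a local unstable manifold tangent to this subspace, whether or not the rest point is hyperbolic [14]. It therefore contains a point with $\varepsilon>0$. The backward orbit of that point tends to $(0,x^0)$, and Lemma 3.1 applies to each of its tails. $\square$

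## 4. Construction of the Game

For $\theta\neq0$ write $\theta=e^{s_0}\omega$, where $\omega_k\ge0$ and $\omega_1+\omega_2=1$. From now on we use the variable $s=s_0-t\in(-\infty,s_0]$, and a dot denotes $d/ds$. The discounted risk parameters are $\varepsilon\omega$, with $\varepsilon=e^s$. In the proofs, words such as "before" and "after" refer to $s$.

We first describe a network. We then give a game whose HJB equations are close to the network equations.

### 4.1. The network

Each *node* $i$ has an owner in $\{1,2\}$, a rate $\lambda_i\ge2$, a signal $z_i$, and an input $p_i=\beta_i+\sum_{j\in I(i)}w_{ij}z_j$. The intended dynamics is
$$
\dot z_i=\lambda_i(\sigma(p_i)-z_i),\qquad \sigma(p)=\max(-1,\min(1,p)).
$$
We write $y=z+1$.

A *cell* is a pair of nodes with the same owner and the same input. Its fast node has rate $5$ and its slow node has rate $2$. For a cell, $z$ and $y$ refer to the slow node, and $d$ is the fast signal minus the slow signal. Thus $d$ responds only to changes in the input.

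Put $\tau=10^{-4}$, $G=10^7$ and $H=e^{63}$. Let $\delta\in(0,\tau)$ be an absolute constant, to be fixed in Lemma 5.2. Let $[n]$ be $1$ for odd $n$ and $2$ for even $n$. For $j\ge1$ and $\nu\in\{1,2\}$ put
$$
h=2j+\nu,\qquad n_h=(2h)!+j.
$$
The network is given by the following table, with the conventions $d(a_0)=y(c_1)=0$. The source signal $z_*$ is defined in Section 4.2.

| Unit | Type | Owner | Input |
|---|---|---|---|
| $a_n$, $n\ge1$ | cell | $[n]$ | $600\,d(a_{n-1})+2(z_*-1)$ |
| $c_n$, $n\ge2$ | node, rate 2 | $[n+1]$ | $\frac{15}{\delta\tau}\big(d(a_n)-\delta+3y(c_{n-1})\big)$ |
| $b^\nu_j$, $j\ge1$ | cell | $[j]$ | $G\big(d(b^\nu_{j+1})-0.1+\frac3\tau y(c_{n_h})\big)$ |
| $g^\nu$ | node, rate 2 | 2 | $G\big(d(f_2^\nu)-0.1+\frac3\tau y(b_1^\nu)-Hy(b_1^{3-\nu})\big)$ |
| $\chi^\nu$ | node, rate 1000 | 1 | $Gy(g^\nu)-3$ |
| $f_1^\nu$ | node, rate 2 | 2 | $G\big(z(\chi^\nu)-1-z(f_4^\nu)\big)$ |
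| $f_2^\nu$ | cell | 1 | $Gz(f_1^\nu)$ |
| $f_m^\nu$, $m=3,4$ | node, rate 2 | $[m+1]$ | $Gz(f_{m-1}^\nu)$ |
| $i_0$ | node, rate 2 | 1 | $G\big(y(g^1)+y(g^2)\big)-3$ |

Each node reads at most four signals, the weights are bounded, and a node reads only nodes of the other owner, apart from the source.

The cells $a_n$ form the *amplifier*, which multiplies a signal proportional to $e^s$ by about $100$ at each level. The nodes $c_n$ form the *clock*: $c_n$ switches on when the signal at level $n$ reaches $\delta$. The cells $b_j^\nu$ form *line* $\nu$, which carries pulses from remote clock nodes to $b_1^\nu$. The units $g^\nu,\chi^\nu,f_1^\nu,\dots,f_4^\nu$ form *oscillator* $\nu$. A pulse on line $\nu$ starts oscillator $\nu$ and stops the other one.

### 4.2. The game

The game $\Gamma_q$ depends on a small $q>0$. Its states are the nodes together with two absorbing states $0$ and $*$. The action sets are $U_1=U_2=[-1,1]$. At the absorbing states,
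$$
\bar r_k(0,u)=\tfrac q2u_k^2,\qquad \bar r_k(*,u)=1+\tfrac q2u_k^2.
$$
Let $\bar w=1+\sup|w_{ij}|$. At a node $i$ with owner $k$ and other player $l$, set
$$
\bar\pi_{ij}(u)=q(\bar w-w_{ij}u_k)\quad(j\in I(i)),\qquad \bar\pi_{i0}(u)=\lambda_i-1-\sum_{j\in I(i)}\bar\pi_{ij}(u),
$$
$$
\bar r_k(i,u)=q\big(\tfrac12u_k^2-\beta_iu_k\big),\qquad \bar r_l(i,u)=\lambda_iu_k+\tfrac q2u_l^2.
$$
Here $*\in I(i)$ for amplifier nodes. All other off-diagonal rates vanish. For small $q$, (A1) and (A2) hold.

The signal at $i$ is the value of the player who does not own it, namely $z_i=x_l(i)$. In the input of $i$, the symbol $z_*$ means $x_k(*)$. Write $x(i)=(x_1(i),x_2(i))$, and let $\mathbf e_i\in\mathbb R^2$ be the $l$-th unit vector.

**Lemma 4.1.** *For every small $\kappa>0$ there are $q,\eta,\Theta\in(0,\kappa]$ such that the following holds for every $\eta$-perturbation of $\Gamma_q$ and every $\omega$.*

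*(a) For $s_0\le\ln\Theta$, the Nash equilibria for $e^{s_0}\omega$ use pure actions. They correspond bijectively to the solutions on $(-\infty,s_0]$, bounded by $1002$, of a system indexed by the nodes:*
$$
\dot x(i)=\Phi_i(e^s,x):=\lambda_i\big(u_i\mathbf e_i-x(i)\big)+R_i,\qquad u_i=\sigma(p_i+R_i').\tag{4.1}
$$
*Here $u_i$ is the action of the owner of $i$. The terms $R_i,R_i'$ are continuous functions of $\varepsilon\in[0,\Theta]$, of $x(i)$, and of the values at the nodes read by $i$. They are bounded by $\kappa$ and are $\kappa$-Lipschitz in these values. The source is a function of $\varepsilon$ with $|z_*-1|\le\kappa$. The stationary risk neutral equilibria correspond in the same way to the zeros of $\Phi(0,\cdot)$.*

*(b) Let $i$ be a node of $a_n$. Where its value arguments have norm at most $10^{-4}$, the map $\Phi_i$ is $C^2$, with second derivatives bounded by an absolute constant. Its derivative at $(0,0)$ is within $\kappa$ of the linear map*
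$$
(\varepsilon,x)\mapsto\lambda_i\big((600\,d(a_{n-1})+\omega_{[n]}\varepsilon)\,\mathbf e_i-x(i)\big).
$$

*Proof.* Implied constants depend only on the network. We take $q$, $\eta/q$ and $\Theta$ small. The costs are then bounded by $1001$, so $|x^v|\le1002$, and $1+\omega_k\varepsilon x_k(i)\ge1/2$ on this range.

For either player $k$, define $Q_k$ by
$$
\partial L_k/\partial u_k=q\big(1+\omega_k\varepsilon x_k(i)\big)(u_k-Q_k).
$$
In $\Gamma_q$, the owner of a node has
$$
Q_k=\beta_i+\frac{\sum_{j\in I(i)}w_{ij}\big(x_k(j)-x_k(0)\big)}{1+\omega_k\varepsilon x_k(i)},
$$
and $Q_k=0$ in all other cases. A perturbation adds to $Q_k$ a function of $(u,\varepsilon,x)$ with $C^2$ norm $O(\eta/q)$.

Hence $L_k$ is strictly convex in $u_k$, and best replies to mixed actions are pure. The local equilibria are the solutions of $u_k=\sigma(Q_k)$, $k=1,2$. By contraction there is exactly one, and it is Lipschitz in $x$ with constant $O(1)$.

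At an absorbing state the local equilibrium is that of the static game with costs $\bar r_k$. Its costs $\rho_k$ are within $O(\eta)$ of $0$ at state $0$, and of $1$ at state $*$. The values there are $\Lambda(\omega_k\varepsilon,\rho_k)$. Substitute these values and the local equilibria into (3.1). We obtain (4.1), with $R_i,R_i'$ of size $O(q+\eta/q+\Theta)$ in both the supremum and the Lipschitz norm. Lemma 3.1 gives (a).

In the region of (b) both actions are interior. By the implicit function theorem, $\Phi_i$ is within $O(q+\eta/q)$ in $C^2$ of
$$
\lambda_i\Big[\big(1+\omega_l\varepsilon x_l(i)\big)\Big(\frac{600\,d(a_{n-1})+2\Lambda(\omega_k\varepsilon,1)}{1+\omega_k\varepsilon x_k(i)}-2\Big)\mathbf e_i-x(i)\Big],
$$
where $k=[n]$ and $l=3-k$. Since $2\Lambda(a,1)=2+a+O(a^2)$, part (b) follows. $\square$

## 5. Vanishing Risk Asymptotics

Fix a perturbed game as in Lemma 4.1. Below, $O(\kappa)$ has a constant depending only on the network. We choose $\kappa$ after the network, so small that these terms lie below the finitely many fixed tolerances that occur.

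Every bounded solution of (4.1) satisfies
$$
x(s,i)=\int_{-\infty}^se^{-\lambda_i(s-s')}\big(\lambda_iu_i\mathbf e_i+R_i\big)\,ds'.\tag{5.1}
$$
The right side defines a continuous self-map of a compact convex set of uniformly Lipschitz functions bounded by $2$, under coordinatewise locally uniform convergence. By Tychonoff's fixed point theorem a solution exists. The same argument for constant functions gives a zero of $\Phi(0,\cdot)$.

A unit is *on* if its owner plays $1$ at all its nodes, and *off* if he plays $-1$. An input at least $2$ makes it on, and an input at most $-2$ makes it off. From (4.1) and (5.1) we obtain the following facts.

- Always $|z_i|\le1+\kappa$, and $|\dot d|\le15$ for each cell.
- If a node is on during $[a,s]$, then $|z_i(s)-1|\le2e^{-\lambda_i(s-a)}+\kappa$. If it is off, the same bound holds for $|z_i(s)+1|$.
- If a node of rate $2$ is on during $[a,a+\ell]$, then
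$$
y_i(s)\ge2(1-e^{-2\ell})\,e^{-2(s-a-\ell)}-\kappa\qquad(s\ge a+\ell).\tag{5.2}
$$

We also use the following form of Gronwall's inequality. If $F$ is bounded on a left half-line and $|\dot F+\lambda F|\le\kappa'|F|+\psi$ with $\kappa'<\lambda$, then
$$
|F(s)|\le\int_{-\infty}^se^{-(\lambda-\kappa')(s-s')}\psi(s')\,ds'.\tag{5.3}
$$
In particular, the values at a node are determined by the values at the nodes it reads. By induction, the solution on the amplifier and the clock is unique.

### 5.1. The stationary equilibrium

**Lemma 5.1.** *The map $\Phi(0,\cdot)$ has exactly one zero. At this zero the amplifier values are $O(\kappa)$ and every other unit is off.*

*Proof.* At a zero, $|x(i)-u_i\mathbf e_i|\le\kappa$. The two actions in a cell differ by at most $2\kappa$, so $d=O(\kappa)$ for every cell. Hence the amplifier values are $O(\kappa)$.

The table now shows, in this order, that $c_2,c_3,\dots$, all $b_j^\nu$, and then $g^\nu,\chi^\nu,f_1^\nu,\dots,f_4^\nu,i_0$ are off.

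Two zeros agree on the amplifier by (5.3). Elsewhere they have the same $u_i$, so their distance $\Delta$ satisfies $\Delta\le\kappa\Delta/2$. Thus $\Delta=0$. $\square$

### 5.2. The amplifier and the clock

Now fix $\omega$ and a bounded solution of (4.1) on $(-\infty,s_0]$.

**Lemma 5.2.** *For a suitable absolute constant $\delta$, there are numbers $s_n$, $n\ge2$, depending only on the game and $\omega$, such that $\ln(\delta/17)\le s_2\le\ln(7\delta)$, $4\le s_n-s_{n+1}\le5$, and*
$$
|d(a_n)(s)-\delta e^{s-s_n}|\le\delta\tau/10\qquad\text{for }s\le\min(s_0,s_n+6).
$$

*Proof.* Let $X_n\in\mathbb R^4$ collect the values in $a_n$, so that $\dot X_n=F_n(e^s,X_n,X_{n-1})$. Let $X_n^0=O(\kappa)$ be the stationary values. Define $C_0=0$ and
$$
C_n=DF_n(0,X_n^0,X_{n-1}^0)\,[1,C_n,C_{n-1}].
$$
By Lemma 4.1(b) this linear equation determines $C_n$. Let $\gamma_n$ be the fast signal coordinate of $C_n$ minus the slow one. Listing these two coordinates first,
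$$
C_n=\big(600\gamma_{n-1}+\omega_{[n]}\big)\big(\tfrac56,\tfrac23,0,0\big)+O(\kappa)\big(1+|C_{n-1}|\big).
$$
Thus $|C_1|\le1$ and $\gamma_2=(100\omega_1+\omega_2)/6+O(\kappa)\in[1/7,17]$. By induction,
$$
|C_n|\le6\gamma_n,\qquad 99\le\gamma_{n+1}/\gamma_n\le102\qquad(n\ge2).
$$
Define $s_n$ by $\gamma_ne^{s_n}=\delta$. The stated bounds on $s_n$ follow.

Let $s\le\min(s_0,s_n+6)$. For small $\delta$, the approximate solutions $X_m^0+C_me^s$, $m\le n$, lie in the region of Lemma 4.1(b). By Taylor's formula their residual in the $n$-th equation is at most $D_0\gamma_n^2e^{2s}$ for $n\ge2$. In the first equation it is at most $D_0e^{2s}$. The constant $D_0$ is absolute.

Let $E_n=X_n-X_n^0-C_ne^s$. By (4.1), the part $E$ of $E_n$ at a node of rate $\lambda$ satisfies
$$
|\dot E+\lambda E|\le6\kappa|E|+(1200\lambda+6\kappa)|E_{n-1}|+|\text{residual}|.
$$
Apply (5.3). First $|E_1|\le D_0e^{2s}$. Then $|E_n|\le D_n\gamma_n^2e^{2s}$, where $D_2$ is absolute and
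$$
D_n\le\frac{1200}{99^2}D_{n-1}+D_0\qquad(n\ge3).
$$
So all $D_n$ are bounded by an absolute constant $D$. Therefore
$$
|d(a_n)-\delta e^{s-s_n}|\le2De^{12}\delta^2+O(\kappa).
$$
It remains to choose $\delta$ with $2De^{12}\delta\le\tau/20$. $\square$

For $h\ge3$ put $T_h=s_{n_h}+2\tau/3$. Then
$$
T_h-T_{h+1}\ge1000h,\qquad T_{h+1}/T_h\to\infty.\tag{5.4}
$$
Since $T_3$ has an absolute lower bound, we may decrease $\Theta$ so that always $s_0\le T_3-1$.

**Lemma 5.3.** *For $s\le s_0$ and $h\ge3$,*
$$
|y(c_{n_h})|\le\kappa\ \text{ if }s\le T_h-\tau,\qquad y(c_{n_h})\ge\tau\ \text{ if }s\ge T_h.\tag{5.5}
$$

*Proof.* We show by induction that $c_n$ is off for $s\le s_n-\tau/3$ and on for $s\ge s_n+\tau/3$. Then (5.5) follows from (5.1) and (5.2).

If $s\le s_n-\tau/3$, then $d(a_n)-\delta\le-\delta\tau/5$ and $y(c_{n-1})\le\kappa$. The input is at most $-3+O(\kappa)$.

If $s_n+\tau/3\le s\le s_n+6$, then $d(a_n)-\delta\ge\delta\tau/5$. The input is at least $3-O(\kappa)$.

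If $s\ge s_n+6$, then $n\ge3$, because $s_0<s_2$. Moreover $s\ge s_{n-1}+1$, so $c_{n-1}$ is on during $[s-0.9,s]$ and $y(c_{n-1})\ge1$. Since $d(a_n)\ge-2-2\kappa$, the input exceeds $2$. $\square$

To avoid cutting intervals at $s_0$, we extend the rest of the solution to all real $s$. Beyond $s_0$, freeze $\varepsilon$ and the values at those $c_{n_h}$ with $T_h\le s_0$. Extend the values at the finitely many other $c_{n_h}$ continuously, preserving (5.5) and the bound $1+\kappa$. Then continue the Lipschitz equations of the lines, the oscillators and $i_0$. This changes nothing on $(-\infty,s_0]$.

### 5.3. The lines

**Lemma 5.4.** *Let $A,B$ be cells, and suppose that the input of $B$ is $G(d(A)-0.1+O(\kappa))$ up to time $b$.*

*(a) If $A$ is on throughout $[a,b]$, or off throughout $[a,b]$, then $B$ is off on $[a+10,b]$.*

*(b) Let $a+11\le P\le b-1$. Suppose that $A$ is off on $[a,P-\tau]$ and on during $[P,P+\frac14]$. Then there is $P'\in[P,P+\frac1{40}]$ such that $B$ is off on $[a+10,P'-\tau]$ and on during $[P',P'+\frac14]$.*

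*Proof.* In (a), $|d(A)|\le4e^{-20}+2\kappa$ on $[a+10,b]$.

For (b), compare each action of $A$ with a step from $-1$ to $1$ at $P$. On $[a+10,P+\frac14]$, formula (5.1) shows that each signal differs from its step response by at most $10\tau+2e^{-20}+\kappa<0.002$. Thus
$$
|d(A)(s)-\varphi(s-P)|\le0.004,
$$
where $\varphi(\xi)=2(e^{-2\xi}-e^{-5\xi})$ for $\xi\ge0$ and $\varphi(\xi)=0$ otherwise. On $[P,P+\frac14]$, equation (4.1) also gives $|\dot d(A)-\varphi'|\le0.02$.

The function $\varphi$ increases on $[0,\frac14]$. Moreover $\varphi'>4.5$ on $[0,\frac1{40}]$, $\varphi(\frac1{40})>0.13$, and $\varphi(\frac14)>0.63$. So there is a unique $P'\in[P+\tau,P+\frac1{40}]$ with $d(A)(P')=0.1+\tau$. We have $d(A)\le0.1-\tau$ on $[a+10,P'-\tau]$ and $d(A)\ge0.1+\tau$ on $[P',P+\frac14]$. Since $|\dot d|\le15$, we have $d(A)>0.2$ for a further time $\frac1{40}$. The claim follows because $G\tau=1000$. $\square$

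**Lemma 5.5.** *Let $h=2j+\nu$. On $[T_{h+2}+10h,\,T_h-\tau]$, the cells $b^\nu_m$ are off for $m\le j$ and on for $m>j$. Moreover, there is $P_h\in[T_h,T_h+h]$ such that $b_1^\nu$ is off on $[T_{h+2}+10h,\,P_h-\tau]$ and on during $[P_h,P_h+\frac14]$.*

*Proof.* By (5.5), from time $T_{2m+\nu}$ onwards the clock term $\frac3\tau y$ in the input of $b_m^\nu$ is at least $3$, so this cell is on. In particular, all cells with $m>j$ are on after $T_{h+2}$.

By Lemma 5.4(a), $b_j^\nu$ is off on $[T_{h+2}+10,T_h-\tau]$. It is on from $T_h$. If $j>1$, the clock terms of the cells with $m<j$ are $O(\kappa)$ up to $T_{h-2}-\tau$. By (5.4) we may apply Lemma 5.4(b) successively to $B=b^\nu_{j-1},\dots,b_1^\nu$. This gives all the assertions. $\square$

### 5.4. The oscillators

Fix $\nu$ and omit it from $g,\chi,f_m$. Put $\rho=10^{-6}$. Let $\zeta_m=z(f_m)$ for $m=1,\dots,4$, and let $\upsilon_m$ be the owner's action at the node carrying this signal. Extend both sequences to $\mathbb Z$ by $\zeta_{m+4}=-\zeta_m$ and $\upsilon_{m+4}=-\upsilon_m$. Then
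$$
|\dot\zeta_m-2(\upsilon_m-\zeta_m)|\le\kappa.
$$
Call the oscillator *enabled* when $|z(\chi)-1|\le10^{-7}$. In that case $\zeta_{m-1}\ge\rho$ implies $\upsilon_m=1$. Say that it is in *position $m$* if
$$
\zeta_m\ge\rho,\qquad\zeta_{m-1}\ge0.35,\qquad\zeta_{m-2}\ge0.55,\qquad\zeta_{m-3}\ge0.7.
$$

**Lemma 5.6.** *While it is enabled, the oscillator passes from position $m$ to position $m+1$, with $\zeta_{m+1}=\rho$, in a time between $0.26$ and $0.36$. Throughout this step $\zeta_m\ge\rho$ and $\upsilon_{m+1}=1$.*

*Proof.* Let the step start at $a$, and let $b$ be the first later time with $\zeta_{m-3}=\rho$. A signal whose action is $1$ cannot cross $\rho$ downwards. Hence on $[a,b]$ we obtain successively $\upsilon_{m-2}=\upsilon_{m-1}=\upsilon_m=\upsilon_{m+1}=1$. For these four indices,
$$
1-\zeta_l(s)=(1-\zeta_l(a))\,e^{-2(s-a)}+O(\kappa).
$$
Take $l=m+1$, and recall that $\zeta_{m+1}=-\zeta_{m-3}$. We find that $b$ is finite and $e^{-2(b-a)}\in[0.49,0.59]$. Consequently, at time $b$,
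$$
\zeta_m\ge0.4,\qquad\zeta_{m-1}\ge0.6,\qquad\zeta_{m-2}\ge0.73.
$$
Within a further time $2\rho$, the signal $\zeta_{m+1}$ rises from $-\rho$ to $\rho$. Meanwhile the other signals change by at most $10\rho$. $\square$

**Lemma 5.7.** *Let $h\ge4$ and $h\equiv\nu\pmod2$.*

*(a) Every unit of oscillator $\nu$ is off on $[P_{h+1}+15,\,P_h-\tau]$.*

*(b) We have $y(g)\ge10^{-5}$ on $[P_h+2\tau,\,P_{h-1}-\tau]$. The oscillator is in position $0$ at $P_h+0.03$ and is enabled from then until $P_{h-1}-\tau$.*

*Proof.* (a) Write $P=P_{h+1}$. By Lemma 5.5 and (5.4), $b_1^\nu$ is off on $[P-100,P_h-\tau]$. Hence $\frac3\tau y(b_1^\nu)\le0.01$ on $[P,P_h-\tau]$. The cell $b_1^{3-\nu}$ is on during $[P,P+\frac14]$, so (5.2) gives $Hy(b_1^{3-\nu})\ge3$ on $[P+1,P+30]$. Thus $g$ is off on that interval.

As long as $g$ remains off, we have $y(g)\le10^{-8}$ from $P+11$, so $\chi$ is off. Then $f_m$ is off from $P+11+m$, for $m=1,\dots,4$, and $|d(f_2)|\le10^{-7}$ from $P+23$. Since $-Hy(b_1^{3-\nu})\le H\kappa$, the input of $g$ then stays below $-0.08G$. By continuity $g$ cannot leave the off state before $P_h-\tau$. This proves (a).

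(b) We consider only times in $[P_h,P_{h-1}-\tau]$. The cell $b_1^{3-\nu}$ has been off since $P_h-100$, so $Hy(b_1^{3-\nu})\le0.01$. On $[P_h+\tau,P_h+\frac14]$ we have $y(b_1^\nu)\ge\tau$, so $g$ is on. By (5.2),
$$
y(g)\ge10^{-5}\quad\text{on }[P_h+2\tau,P_h+4].
$$
Whenever $y(g)\ge10^{-5}$, the node $\chi$ is on. Its rate is $1000$, so the oscillator is enabled from $P_h+0.03$ for as long as this bound persists. By (a) and $|\dot\zeta_m|\le5$, all of $\zeta_1,\dots,\zeta_4$ are below $-0.8$ at $P_h+0.03$. This is position $0$.

By Lemma 5.6, position $2$ is reached by $P_h+0.75$. While the oscillator is enabled, positions congruent to $2$ modulo $8$ then recur at intervals of at most $2.9$. Let $a$ be such an arrival time. The slow signal of $f_2$ equals $\rho$ at $a$, and this cell has been on for at least $0.26$. Hence
$$
d(f_2)(a)\ge1-2e^{-1.3}-\rho-\kappa>0.45.
$$
So $d(f_2)\ge0.2$ during $[a,a+0.015]$, and $g$ is on there. By (5.2), $y(g)\ge10^{-5}$ on $[a+0.015,a+4]$. This keeps the oscillator enabled until more than one time unit after the next arrival. Induction completes the proof. $\square$

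### 5.5. The main result

**Lemma 5.8.** *The system (4.1) has exactly one bounded solution on $(-\infty,s_0]$.*

*Proof.* Existence was shown after (5.1). Two solutions agree on the amplifier and the clock, and they have the same times $T_h$.

Fix $\nu$. Let $\Delta(s)$ be the supremum of their difference over both lines and oscillator $\nu$. These units read only each other and the clock. Let $h\ge4$ with $h\equiv\nu\pmod 2$. By Lemma 5.5, applied to $h$ and $h-1$, and by Lemma 5.7(a), both solutions have the same $u_i$ at all these nodes on
$$
[T_{h+1}+20h,\ T_h-1].
$$
On this interval only the terms $R_i$ couple the differences, so $\Delta$ decays at rate at least $2-\kappa\ge1$. Afterwards it grows at most at rate $K$, where $K$ is a Lipschitz constant of $\Phi$. For fixed $s\le s_0$ and large $h$, therefore,
$$
\Delta(s)\le3\exp\big(-(T_h-1-T_{h+1}-20h)+K(s-T_h+1)\big).
$$
The right side tends to $0$ by (5.4). So $\Delta=0$ for both values of $\nu$. Finally, (5.3) gives equality at $i_0$. $\square$

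**Theorem 5.1.** *There is a game $\Gamma$ with denumerable state space, action sets $[-1,1]$, affine rates and quadratic costs that satisfies (A1) and (A2), together with states $i_0,i_1,i_2$ and constants $\eta,\Theta>0$, such that every $\eta$-perturbation of $\Gamma$ has the following properties.*

1. *The risk neutral game has exactly one stationary Nash equilibrium $v^0$.*
2. *For each $\theta\in[0,\infty)^2$ with $0<\theta_1+\theta_2\le\Theta$, there is exactly one Nash equilibrium $v^\theta$ in Markov strategies.*
3. *At $i_0$, player 1 plays $-1$ under $v^0$, and plays $1$ at all times under every $v^\theta$. Moreover,*
$$
\mathcal J_2^{v^\theta}(\theta_2,i_0)\ge\mathcal J_2^{v^0}(0,i_0)+1.
$$
4. *In every time interval of length $7$, at one of the states $i_1,i_2$, player 2 uses each of the actions $1$ and $-1$ under $v^\theta$ throughout some subinterval of length $1/4$. For no $\theta\in[0,\infty)^2\setminus\{0\}$, small or not, does the game have an asymptotically stationary Nash equilibrium.*
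5. *For every $\omega\in[0,\infty)^2\setminus\{0\}$, the upper and lower limits of $\mathcal J_1^{v^{\varepsilon\omega}}(\varepsilon\omega_1,i_1)$ as $\varepsilon\downarrow0$ differ by at least $1$.*

*Proof.* Take $\Gamma=\Gamma_q$, $i_1=f_1^1$ and $i_2=f_1^2$. Parts 1 and 2 follow from Lemmata 4.1, 5.1 and 5.8.

For part 3, Lemma 5.1 shows that $i_0$ is off under $v^0$, so $\mathcal J_2^{v^0}(0,i_0)=-1+O(\kappa)$. Under $v^\theta$, Lemma 5.7(b) gives $\max_\nu y(g^\nu)\ge10^{-5}$ outside the intervals $(P_h-\tau,P_h+2\tau)$. Since $\dot y\ge-2y-\kappa$, this maximum is at least $10^{-6}$ at all times. So the input of $i_0$ is at least $7-O(\kappa)$, and $i_0$ is always on. Hence $x_2(i_0)=1+O(\kappa)$. As $\Theta\le\kappa$, the cost of player 2 is also $1+O(\kappa)$.

For part 4, Lemma 5.7(b) shows that every interval of length $7$ contains one of length $3.4$ on which one oscillator performs the steps of Lemma 5.6. This includes eight consecutive complete steps. The node $f_1^\nu$ is on during a step starting from a position $m\equiv0\pmod 8$, and off during one with $m\equiv4\pmod 8$. This proves the first assertion. Thus Definition 2.2 fails for $v^\theta$, with $\ell=1/4$ and $f(u)=u$. For larger $\theta$, a time shift of any equilibrium is an equilibrium for a parameter covered by part 2, so it fails there too.

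For part 5, normalize $\omega_1+\omega_2=1$. By uniqueness, the solutions for different $s_0$ are restrictions of a single solution. Therefore
$$
\mathcal J_1^{v^{\varepsilon\omega}}(\varepsilon\omega_1,i_1)=z(f_1^1)(\ln\varepsilon)+O(\varepsilon).
$$
Oscillator 1 runs between $P_h$ and $P_{h-1}$ for every large odd $h$. Its signal $z(f^1_1)$ is at least $0.7$ in position $4$ and at most $-0.7$ in position $8$. Since $P_h\to-\infty$, the claim follows. $\square$

**Remark 5.1.** (i) The stability assumptions of [7] do not prevent this behaviour. Set $W=2j+\nu$ on $b_j^\nu$, $W=\min\{h\ge3:n_h\ge n\}$ on $a_n$ and $c_n$, and $W=1$ elsewhere. The sublevel sets of $W$ are finite, and no transition multiplies $W$ by more than $4$. From a node, the rate to $0$ is at least $1/2$ and the other rates sum to $O(q)$. So $\Pi_vW\le-W/3$ outside a finite set, which gives the Lyapunov condition (A3) of [7]. Their small cost condition (A4) holds for small $\theta$. The chain is not irreducible, but [7] assumes irreducibility only for the ergodic criterion.

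(ii) By Theorem 5.1, uniqueness among Markov pairs in Theorem 3.1 cannot be weakened to uniqueness among stationary pairs.

(iii) No finite truncation detects the loss of $v^0$. Keep finitely many nodes. Make each omitted node that they read absorbing, with constant costs equal to its values under $v^0$. The restriction of $v^0$ is an equilibrium of this finite game. It is smooth, because each action at a retained state is either interior or strictly saturated. By Theorem 3.2 it is a limit of risk sensitive equilibria of the truncated game.

## 6. Conclusion

We have shown that, on a denumerable state space, the decay of the discounted risk parameters does not force any Nash equilibrium to become stationary. On an open set of games with fixed possible transitions, arbitrarily small risk aversion of either player determines a unique equilibrium. It oscillates forever and stays away from the unique stationary equilibrium of the risk neutral game.

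The result concerns exact equilibria. Since the costs are bounded, $v^0$ remains an $O(\theta_1+\theta_2)$-equilibrium. Our game has absorbing states and interval action sets. We do not know whether all the conclusions of Theorem 5.1 can hold for an irreducible chain or with finite action sets.

## References

1. A. Basu and M. K. Ghosh, Nonzero-sum risk-sensitive stochastic games on a countable state space, *Math. Oper. Res.* 43 (2018).
2. N. Bäuerle, M. Pitera and Ł. Stettner, Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control, arXiv:2601.06998.
3. N. Bäuerle and U. Rieder, Zero-sum risk-sensitive stochastic games, *Stochastic Process. Appl.* 127 (2017).
4. C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, The complexity of computing a Nash equilibrium, *SIAM J. Comput.* 39 (2009).
5. C. Daskalakis, N. Golowich and K. Zhang, The complexity of Markov equilibrium in stochastic games, *Proc. COLT*, 2023.
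6. M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, Nonzero-sum risk-sensitive continuous-time stochastic games with ergodic costs, arXiv:2106.00255.
7. M. K. Ghosh, K. Suresh Kumar and C. Pal, Nonzero-sum risk sensitive stochastic games for continuous time Markov chains, arXiv:1603.02454.
8. M. K. Ghosh, K. Suresh Kumar and C. Pal, Nonzero-sum risk-sensitive stochastic differential games, arXiv:1604.01142.
9. L. Glass and J. S. Pasternack, Stable oscillations in mathematical models of biological control systems, *J. Math. Biol.* 6 (1978).
10. X. Guo and O. Hernández-Lerma, *Continuous-Time Markov Decision Processes*, Springer, 2009.
11. J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* 81 (1984).
12. S. C. Jaquette, A utility criterion for Markov decision processes, *Management Sci.* 23 (1976).
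13. A. Kajii and S. Morris, The robustness of equilibria to incomplete information, *Econometrica* 65 (1997).
14. A. Kelley, The stable, center-stable, center, center-unstable, unstable manifolds, *J. Differential Equations* 3 (1967).
15. J. Renault and B. Ziliotto, Hidden stochastic games and limit equilibrium payoffs, arXiv:1407.3028.
16. A. Rubinstein, The electronic mail game: strategic behavior under "almost common knowledge", *Amer. Econ. Rev.* 79 (1989).
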